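# The convexity principle and the volume of fibres

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Polyak's convexity principle, a $C^{1,1}$ map between Hilbert spaces sends a small ball centred at a regular point onto a convex set. We strengthen this to a statement about the fibres of the map. Let $\delta=L\varepsilon/\nu$, where $\varepsilon$ is the radius, $L$ the Lipschitz constant of the derivative and $\nu$ the regularity constant. In Polyak's whole range $\delta<1/2$, the distance from the centre to the fibre over $y$, raised to the power $1/(1-\delta)$, is convex in $y$. If $\delta\le1/5$ and the fibres have finite dimension $k\ge1$, their volume inside the ball, raised to the power $2(1-\delta)/k$, is concave on the image. Both exponents are best possible, and the second assertion can fail for $\delta$ close to $1/2$. A version for intersections of balls extends Brunn's theorem on parallel sections to nonlinear maps.

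**Keywords:** Convexity, nonlinear image, Brunn's theorem, volume of fibres, second variation.

**Mathematical subject classification:** 52A05, 52A40, 46T20, 53A07.

## 1 Introduction

A linear image of a convex body is convex. Brunn's theorem [9] says much more: the $k$-th root of the volume of the $k$-dimensional fibres is a concave function on the image. Polyak [1, 2] showed that the first fact survives for regular $C^{1,1}$ maps on small balls. Here we show that the second survives too, with no additional smoothness and on a ball whose radius does not depend on the dimension.

Polyak's principle has been extended to Banach spaces with modulus of convexity of power type 2 [3, 4] and to a class of uniformly convex sets [5]. Ivanov [6] proved preservation of strong convexity, with exact estimates of the parameters. A convexity criterion for diffeomorphisms is given in [7], and quadratic maps are studied in [8]. These results describe the set of $y$ for which $f(x)=y$ is solvable. To our knowledge, concavity of the volume of the solution set has not been established before.

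Section 2 contains the main theorems and their proofs. Section 3 shows that the exponents are sharp and that the volume theorem needs a smaller radius than Polyak's. Section 4 gives applications.

## 2 The concavity principle

Let $X,Y$ be real Hilbert spaces and $B(a,r)=\{x\in X:|x-a|\le r\}$. As in [1], we consider a differentiable map $f$ with values in $Y$ such that, for some $L,\nu>0$,

$$\|f'(x)-f'(z)\|\le L|x-z|\quad\forall x,z\in B(a,r),\tag{1}$$

$$|f'(a)^*y|\ge\nu|y|\quad\forall y\in Y.\tag{2}$$

Fix $0<\varepsilon<r$ and put

$$\delta=L\varepsilon/\nu,\qquad F=f(B(a,\varepsilon)),\qquad N=\ker f'(a),\qquad k=\dim N.$$

For $y\in F$ let

$$d(y)=\inf\{|x-a|:x\in B(a,\varepsilon),\ f(x)=y\}.$$

If $1\le k<\infty$ and $K\subset B(a,\varepsilon)$, let $V_K(y)$ be the $k$-dimensional Hausdorff measure of $K\cap f^{-1}(y)$. We write $V$ when $K=B(a,\varepsilon)$.

**Theorem 1.** *Let (1), (2) hold and $\delta<1/2$.*

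*a) The set $F$ is closed and strictly convex, $\partial F\subset f(\partial B(a,\varepsilon))$, and $d^{1/(1-\delta)}$ is convex on $F$.*

*b) If $\delta\le1/5$ and $1\le k<\infty$, then $V^{2(1-\delta)/k}$ is concave on $F$.*

The assertions about the shape of $F$ are Polyak's theorem [1, Theorem 1]. The assertion about $d$ is an elementary refinement of it, and b) is our main result. Its exponent exceeds Brunn's exponent $1/k$ and tends, as $\delta\to0$, to the value $2/k$ valid for flat sections of a ball. With Brunn's exponent, more general sets are allowed.

**Theorem 2.** *Let (1), (2) hold and $1\le k<\infty$. Let $K$ be a nonempty intersection of $B(a,\varepsilon)$ with any family of closed balls of radii at most $R$, where $R\ge\varepsilon$ and $4LR\le\nu-L\varepsilon$. Then $f(K)$ is convex and $V_K^{1/k}$ is concave on $f(K)$.*

The proofs use a normalization and two lemmas.

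For a surjective operator $A$ write $A^\dagger=A^*(AA^*)^{-1}$. By (2), $f'(a)^\dagger$ is an isomorphism of $Y$ onto $N^\perp$ of norm at most $1/\nu$. Put $R=\varepsilon$ in the case of Theorem 1, and replace $f$ by

$$x\mapsto R^{-1}f'(a)^\dagger\bigl(f(a+Rx)-f(a)\bigr).$$

This changes $d$ and $V_K$ only by constant factors and an affine change of variable. It turns $L,\varepsilon$ into $LR/\nu,\ \varepsilon/R$ and preserves $\delta$. Thus we may assume

$$a=0,\quad R=\nu=1,\quad X=Y\oplus N,\quad f=P+g,\quad g(0)=0,\quad g'(0)=0,\tag{3}$$

where $P$ is the orthogonal projection onto $Y$ and $g$ takes values in $Y$. Put

$$\beta=L/(1-\delta).$$

In Theorem 1 we now have $\varepsilon=1$ and $\beta=\delta/(1-\delta)<1$. In Theorems 1b) and 2 we have $\beta\le1/4$.

Let $\pi$ be the metric projection onto $B(0,\varepsilon)$. The map $g\circ\pi$ is $\delta$-Lipschitz. Hence $\Phi=I+g\circ\pi$ is a homeomorphism of $X$, and its inverse $\Psi$ is $(1-\delta)^{-1}$-Lipschitz. On $B(0,\varepsilon)$ we have $f=P\Phi$.

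Call a continuous function $\psi$ on $X$ *admissible* if $\psi-|x|^2/2$ is convex, the set $K=\{\psi\le0\}$ lies in $B(0,\varepsilon)$, and every subgradient $n$ of $\psi$ at a point $x\in K$ satisfies

$$|n|^2\le1+2\psi(x).\tag{4}$$

In both theorems $K=\{\psi\le0\}$, where

$$\psi=\sup_i\psi_i,\qquad\psi_i(x)=\tfrac12(|x-a_i|^2-b_i),\qquad b_i\le1,\quad|a_i|\le2,\tag{5}$$

and $\psi_0=(|x|^2-\varepsilon^2)/2$ belongs to the family. In Theorem 1 it is the only member. This $\psi$ is admissible: (4) holds because $\sqrt{1+2\psi}$ is a supremum of $1$-Lipschitz functions.

**Lemma 1.** *Let $\beta<1$ and let $\psi$ be admissible. Then $\Omega=\Phi(K)$ is convex and $\varphi=\psi\circ\Psi$ is strictly convex on $\Omega$. The set $f(K)$ is closed and convex. Its subset $G=f(\{\psi<0\})$ is open and contains the open segment between any two distinct points of $f(K)$. For $y\in f(K)\setminus G$, the set $K\cap f^{-1}(y)$ is a single point.*

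**Proof.** Let $n$ be a subgradient of $\psi$ at $x_0\in K$, and put $\ell=(I+g'(x_0)^*)^{-1}n$. Then $|\ell|\le|n|/(1-\delta)$, so Taylor's formula gives

$$\langle\ell,\Phi(x)-\Phi(x_0)\rangle\le\langle n,x-x_0\rangle+\tfrac12\beta|n||x-x_0|^2\tag{6}$$

for $x\in B(0,\varepsilon)$. Since $|n|\le1$ and $\psi-|x|^2/2$ is convex,

$$\psi(x)\ge\psi(x_0)+\langle\ell,\Phi(x)-\Phi(x_0)\rangle+\tfrac12(1-\beta)|x-x_0|^2.\tag{7}$$

The set $\Omega=\{\varphi\le0\}$ is closed. Let $\varphi(z_0)<0$ and $z_1\in\Omega$. If $\varphi$ vanished at a point $z$ strictly between them, (7) with $x_0=\Psi(z)$ would give $\langle\ell,z_0-z\rangle<0$ and $\langle\ell,z_1-z\rangle\le0$. This is impossible, so $[z_0,z_1]\subset\Omega$ by continuity. If $K$ has more than one point, strict convexity of $\psi$ shows that such points $z_0$ are dense in $\Omega$. Hence $\Omega$ is convex, and (7) shows that $\varphi$ is strictly convex on it.

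Now $\Omega$ is weakly compact, so $f(K)=P\Omega$ is closed and convex. The set $G=P\{\varphi<0\}$ is open. The remaining assertions follow from strict convexity of $\varphi$. □

**Lemma 2.** *Let $\dim X<\infty$, $k\ge1$ and $\beta\le1/4$. Let $g$ be $C^\infty$ near $B(0,\varepsilon)$, and let $\psi$ be $C^\infty$ and admissible. Then $V_K^{p/k}$ is concave on $G$ for $p=1$. If $\psi=(|x|^2-1)/2$, the same holds for $p=2/(1+\beta)$.*

**Proof.** Fix $y\in G$ and $0\ne w\in Y$. Let $S_t=K\cap f^{-1}(y+tw)$ and $S=S_0$. Write $V,V',V''$ for the volume of $S_t$ and its derivatives at $t=0$, whose existence is shown in Step 1. We must prove

$$V''\le(1-p/k)\,V'^2/V.\tag{8}$$

*Step 1. Geometry of a fibre.* On $K$ we have $|f'(x)^*\zeta|\ge(1-\delta)|\zeta|$ for $\zeta\in Y$. Thus the level sets of $f$ are smooth and $k$-dimensional near $K$. Superscripts $\top$ and $\perp$ denote components tangent and normal to them. Put

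$$n=\nabla\psi,\qquad s=|n^\top|,\qquad c=|n^\perp|.$$

Suppose that $\psi(x_0)=0$ and $s(x_0)=0$ at some $x_0\in S$. Then $n=f'(x_0)^*\zeta$ with $\zeta\in Y$, so $\ell=\zeta$ in (7). This gives $\psi\ge0$ on $S$, contrary to $y\in G$.

Hence $S$ is a smooth compact manifold with boundary $\partial S=S\cap\{\psi=0\}$ and outer conormal $\tau=n^\top/s$. It is connected, since $\Phi(S)=\Omega\cap(y+N)$ is convex. By Ehresmann's fibration theorem for manifolds with boundary, there is a smooth family of diffeomorphisms $x_t:S\to S_t$, for small $t$, starting at the identity.

The symmetric bilinear map $Q=f'(x)^\dagger f''(x)$ takes normal values and has norm at most $\beta$. Let $D_e$ denote ordinary differentiation in a tangent direction $e$. If $Z$ is a vector field along $S$ for which $f'Z$ is constant, differentiation gives

$$(D_eZ)^\perp=-Q(e,Z).\tag{9}$$

In particular, $-Q$ is the second fundamental form of $S$. For an orthonormal tangent basis $e_1,\dots,e_k$ put $h=k^{-1}\sum Q(e_i,e_i)$. This is a normal vector with $|h|\le\beta$. For every field $Z$ along $S$,

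$$\operatorname{div}Z:=\sum_i\langle e_i,D_{e_i}Z\rangle=\operatorname{div}Z^\top+k\langle h,Z\rangle.\tag{10}$$

Since $\psi''\ge I$, it follows that

$$\operatorname{div}n^\top\ge k(1-\beta c).\tag{11}$$

*Step 2. Choice of the variation.* Let $\xi^\perp=f'(x)^\dagger w$. Consider the Neumann problem on $S$

$$\Delta u=k(\lambda-\langle h,\xi^\perp\rangle),\qquad\partial_\tau u=-\langle n,\xi^\perp\rangle/s\ \text{ on }\partial S.$$

Choose the constant $\lambda$ so that the two right-hand sides have equal integrals, over $S$ and $\partial S$ respectively. As $S$ is compact and connected, a smooth solution exists. The field $\xi=\xi^\perp+\nabla_Su$ satisfies

$$f'\xi=w,\qquad\operatorname{div}\xi=k\lambda,\qquad\langle n,\xi\rangle=0\ \text{ on }\partial S.\tag{12}$$

The initial velocity of $x_t$ also satisfies the first and third relations. So it differs from $\xi$ by a field tangent to $S$ and to $\partial S$. Composing $x_t$ with the flow of this field, we may assume that the initial velocity is $\xi$.

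Let $\eta$ be the initial acceleration. Differentiate twice the identities $f(x_t)=y+tw$ on $S$ and $\psi(x_t)=0$ on $\partial S$. We get $\eta^\perp=-Q(\xi,\xi)$ and, on $\partial S$,

$$s\langle\tau,\eta\rangle=-\psi''(\xi,\xi)+\langle n,Q(\xi,\xi)\rangle\le-(1-\beta c)|\xi|^2.\tag{13}$$

The matrix

$$M_{ij}=\langle e_i,D_{e_j}\xi\rangle=\operatorname{Hess}u(e_i,e_j)+\langle Q(e_i,e_j),\xi^\perp\rangle$$

is symmetric and has trace $k\lambda$. Write $M=\lambda I+M_0$, and use the Frobenius norm for matrices. Expanding the Gram determinant of $x_t$ (see [13, §9]), we find that the first two derivatives of its Jacobian at $t=0$ are $k\lambda$ and

$$k^2\lambda^2-|M|^2+\sum_i|(D_{e_i}\xi)^\perp|^2+\operatorname{div}\eta.$$

Thus $V'=k\lambda V$. We have $|M|^2=k\lambda^2+|M_0|^2$, and the sum is at most $k\beta^2|\xi|^2$ by (9). By (10), $\operatorname{div}\eta\le\operatorname{div}\eta^\top+k\beta^2|\xi|^2$. The divergence theorem and (13) now give

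$$V''-\Bigl(1-\frac1k\Bigr)\frac{V'^2}{V}\le\int_S\bigl(2k\beta^2|\xi|^2-|M_0|^2\bigr)-\int_{\partial S}(1-\beta c)\frac{|\xi|^2}{s}.\tag{14}$$

For $k=1$, boundary integrals are sums over the two endpoints.

*Step 3. The boundary term absorbs the interior term.* Apply the divergence theorem to $|\xi|^2n^\top$ and use (9):

$$\int_{\partial S}s|\xi|^2=\int_S\Bigl(|\xi|^2\operatorname{div}n^\top+2\lambda\langle\xi,n^\top\rangle+2\langle\xi,M_0n^\top\rangle-2\langle\xi,Q(n^\top,\xi)\rangle\Bigr).$$

Since $n^\top=\nabla_S\psi$ and $\psi=0$ on $\partial S$, the second term integrates to

$$-2\lambda\int_S\psi\,\Delta u=2k\int_S|\psi|\bigl(\lambda^2-\lambda\langle h,\xi\rangle\bigr)\ge-\frac{k\beta^2}{4}\int_S(1-|n|^2)|\xi|^2.$$

Here we used $\lambda^2-\lambda\langle h,\xi\rangle\ge-\beta^2|\xi|^2/4$ and (4). Put $\theta_k=\sqrt{1+4/k^2}$. As $|n|\le1$,

$$\beta c+\frac{2\beta s}{k}+\frac{\beta^2}{4}(1-|n|^2)\le\beta\theta_k|n|+\beta\theta_k(1-|n|)\le\frac{\theta_k}{4}.$$

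Together with (11), this yields

$$\int_{\partial S}s|\xi|^2\ge\int_S\Bigl(k\bigl(1-\tfrac14\theta_k\bigr)|\xi|^2-2|\xi||M_0|\Bigr).$$

If $k=1$, then $M_0=0$ and $1-\sqrt5/4>7/16$. If $k\ge2$, then $2|\xi||M_0|\le\frac k7|\xi|^2+\frac72|M_0|^2$ and $1-\sqrt2/4-1/7>7/16$. In both cases the right-hand side is at least $\int_S(\frac{7k}{16}|\xi|^2-\frac72|M_0|^2)$. Multiplying by $2/7$ and using $2\beta^2\le1/8$ in (14), we obtain

$$V''-\Bigl(1-\frac1k\Bigr)\frac{V'^2}{V}\le\int_{\partial S}\Bigl(\frac27s^2-1+\beta c\Bigr)\frac{|\xi|^2}{s}.\tag{15}$$

The integrand is negative, which proves (8) for $p=1$.

*Step 4. The sharp exponent for the ball.* Now $n=x$, and $s^2+c^2=1$ on $\partial S$. By (10),

$$\int_{\partial S}s=k\int_S(1-\langle h,x\rangle)\le(1+\beta)kV.\tag{16}$$

The field $\xi^\perp$ does not vanish, and (9) gives $\bigl|\nabla_S|\xi^\perp|\bigr|\le\beta|\xi^\perp|$. Hence

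$$\operatorname{div}(|\xi^\perp|n^\top)\ge k(1-\beta c-\beta s)|\xi^\perp|\ge k(1-\sqrt2/4)|\xi^\perp|.$$

Note that $(1-\sqrt2/4)^{-1}<1.55$, and put $\kappa=1.55\beta$. Integrating the last inequality and using (10), we get

$$|V'|=\Bigl|\int_{\partial S}\langle\xi,\tau\rangle+k\int_S\langle h,\xi^\perp\rangle\Bigr|\le\int_{\partial S}(\alpha+\kappa s\omega),$$

where $\alpha=|\langle\xi,\tau\rangle|$ and $\omega=|\xi^\perp|$.

On $\partial S$ we have $\alpha^2+\omega^2\le|\xi|^2$, and $s\alpha\le c\omega$ by (12). Therefore

$$\begin{aligned}\alpha+\kappa s\omega&\le\alpha+\kappa s\omega+s(1-\kappa c)(c\omega-s\alpha)\\&=(c+\kappa s^2)(c\alpha+s\omega)\le(c+\kappa s^2)|\xi|.\end{aligned}$$

Since $\kappa^2s^2\le2\kappa(1-c)$,

$$(c+\kappa s^2)^2=1-s^2(1-2\kappa c-\kappa^2s^2)\le1-(1-2\kappa)s^2.$$

Let $p=2/(1+\beta)$, so that $p-1=(1-\beta)/(1+\beta)$. The Cauchy–Schwarz inequality and (16) give

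$$\frac{p-1}{k}\,\frac{V'^2}{V}\le(1-\beta)\int_{\partial S}\bigl(1-(1-2\kappa)s^2\bigr)\frac{|\xi|^2}{s}.$$

Add this to (15) and use $1-c\ge s^2/2$:

$$V''-\Bigl(1-\frac pk\Bigr)\frac{V'^2}{V}\le\Bigl(\frac27-\frac\beta2-(1-\beta)(1-2\kappa)\Bigr)\int_{\partial S}s|\xi|^2.$$

The function $\beta/2+(1-\beta)(1-2\kappa)=1-3.6\beta+3.1\beta^2$ decreases on $[0,1/4]$. At $\beta=1/4$ it equals $0.29375>2/7$. This proves (8). □

**Proof of Theorem 1a).** The assertions about $F$ follow from Lemma 1. Let $\gamma=1/(1-\delta)=1+\beta\in(1,2)$. On the unit ball the $C^1$ function $|x|^\gamma$ has gradient of norm at most $\gamma$. Away from the origin its Hessian is at least $\gamma(\gamma-1)I=\gamma\beta I$.

Inequality (6) holds for any vector $n$. Taking for $n$ the gradient of $|x|^\gamma$ at $x_0$, we get

$$|x|^\gamma\ge|x_0|^\gamma+\langle\ell,\Phi(x)-\Phi(x_0)\rangle\qquad\forall x\in B(0,1).$$

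So $|\Psi|^\gamma$ has an affine support at each point of the convex set $\Omega$, and it is convex there. Hence $d(y)^\gamma=\inf\{|\Psi(z)|^\gamma:z\in\Omega,\ Pz=y\}$ is convex on $F$. □

**Proof of Theorems 1b) and 2.** Let $p=2/(1+\beta)=2(1-\delta)$ in the first case and $p=1$ in the second. By Lemma 1, $f(K)$ is convex, $V_K$ vanishes on $f(K)\setminus G$, and open segments with ends in $f(K)$ lie in $G$. Since $V_K\ge0$, it suffices to prove concavity of $V_K^{p/k}$ on each segment $[y_0,y_1]\subset G$. We deduce this from Lemma 2 by approximation.

Starting from the span of $N,y_0,y_1$, repeatedly adjoin the image under $g\circ\pi$ and take the closed span. The closure of the union is a separable subspace invariant under $g\circ\pi$. It is also invariant under $\Psi$, because $\Psi(z)$ is the fixed point of the contraction $x\mapsto z-g(\pi x)$. So it contains all fibres over $[y_0,y_1]$. Restriction to this subspace preserves (3) and (5). We may therefore assume that $X$ is separable, and then that the family in (5) is a sequence $\psi_0,\psi_1,\dots$

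Choose increasing finite-dimensional subspaces $X_j\supset N\cup\{y_0,y_1\}$ with dense union, and let $P_j$ be the orthogonal projections onto them. Mollify $P_jg|_{X_j}$ with a radius tending to zero, which is possible as $\varepsilon<r$, and subtract the first-order Taylor polynomial at $0$. The resulting smooth map $g_j$ takes values in $Y\cap X_j$, satisfies (3), and has an $L$-Lipschitz derivative. If $x_j,e_j\in X_j$, $|x_j|\le\varepsilon$, $x_j\to x$ and $e_j\to e$, then

$$g_j(x_j)\to g(x),\qquad g_j'(x_j)e_j\to g'(x)e.$$

For Theorem 1b) put $\psi^j=\psi$. For Theorem 2 put

$$\psi^j=j^{-1}\log\sum_{i=0}^j\exp(j\psi_i).$$

This function majorizes $\psi_0,\dots,\psi_j$, its gradient is a convex combination of their gradients, and its Hessian is at least $I$. So its restriction to $X_j$ is admissible. Also $\psi^j\to\psi$ pointwise, with a common Lipschitz constant on each bounded set.

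Let $\Phi_j,\Psi_j,G_j,V_j$ correspond to $g_j$ and $\psi^j|_{X_j}$. Take $z=y+v$ with $y\in[y_0,y_1]$ and $v\in N$, and put $x=\Psi(z)$. Then $\Phi_j(P_jx)\to z$. As the $\Psi_j$ are uniformly Lipschitz, $\Psi_j(z)\to x$, and so $\psi^j(\Psi_j(z))\to\varphi(z)$. In particular, $[y_0,y_1]\subset G_j$ for large $j$.

If $\varphi(z)<0$, then $|x|<\varepsilon$ and $\Psi$ is $C^1$ near $z$. For $e\in N$ we then have $\Phi_j'(\Psi_j(z))P_j\Psi'(z)e\to e$, whence $\Psi_j'(z)e\to\Psi'(z)e$.

By strict convexity of $\varphi$, the set $\{v\in N:\varphi(y+v)=0\}$ lies in the boundary of a convex subset of $N$. It therefore has measure zero. The area formula gives

$$V_K(y)=\int_{\{v\in N:\ \varphi(y+v)<0\}}J(v)\,dv,$$

where $J$ is the $k$-dimensional Jacobian of $v\mapsto\Psi(y+v)$. The same formula holds for $V_j$. All the integrands, extended by zero, vanish for $|v|>\varepsilon$ and are bounded by $(1-\delta)^{-k}$. We have shown that they converge almost everywhere. Thus $V_j\to V_K$ on $[y_0,y_1]$, and the concavity given by Lemma 2 passes to the limit. □

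**Remarks.** 1. Using a Neumann problem to prove Brunn–Minkowski type inequalities is a known idea. We take it from Kolesnikov and Milman [10]; see also [11, 12] for marginals under linear projections. The Brunn–Minkowski theorem of [10] assumes nonnegative generalized Ricci curvature. Here the fibres bend and the interior term in (14) has no sign, which is why Steps 3 and 4 are needed. Inequality (7) is a Lagrangian estimate in the spirit of [1, Section 4]. For convexity of images of strongly convex sets, see [5, 6].

2. Lemma 1 and Brunn's theorem show that the volume of the *projection* of a fibre onto $N$ has a concave $k$-th root whenever $\delta<1/2$. This does not give Theorem 1b), even with exponent $1/k$. Proposition 2 below shows that the two volumes behave differently.

3. For an affine surjection $f$, the constant $L$ may be taken arbitrarily small, so $R$ in Theorem 2 is unrestricted. Every convex body in $\mathbf R^n$ is a decreasing limit of intersections of balls. Thus Theorem 2 contains Brunn's theorem.

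4. If $\dim N=\infty$, the volume statements apply to the restriction of $f$ to $a+(N^\perp\oplus E)$, for every nonzero finite-dimensional subspace $E\subset N$. The constants $L,\nu$ are unchanged.

## 3 Sharpness

In all examples below $a=0$, $\varepsilon=\nu=1$, and (1) holds on the whole space with $L=\delta$.

**a. The exponents.**

**Proposition 1.** *Fix $\delta\in(0,1/2)$ and integers $k,m\ge1$, and consider maps $\mathbf R^{m+k}\to\mathbf R^m$ with these constants. If $0<\gamma<1/(1-\delta)$, then $d^\gamma$ is not convex for some such map. If $p>2(1-\delta)$, then $V^{p/k}$ is not concave on $F$ for some such map.*

**Proof.** It suffices to treat $m=1$, since we can pass to $(x,z)\mapsto(f(x),z)$ and set $z=0$. Write $x=(t,v)\in\mathbf R\times\mathbf R^k$.

For the first assertion take $f(t,v)=q(t)$, where $q(0)=0$, $q'(t)=1-\delta t_0+\delta|t-t_0|$ and $0<t_0<1$. Then $d(q(t))=t$ for $0<t<1$. Convexity of $d^\gamma$ forces $t^{\gamma-1}/q'(t)$ to be nondecreasing. Its right derivative at $t_0$ gives $\gamma-1\ge\delta t_0/(1-\delta t_0)$, which fails for $t_0$ close to $1$.

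For the second assertion take $\rho_0>0$ and

$$f(t,v)=t-\tfrac12\delta t^2+\delta\chi(|v|),\qquad\chi(\rho)=-\tfrac12\rho^2+(\rho-\rho_0)_+^2.$$

Both $\chi''$ and $\chi'/\rho$ lie in $[-1,1]$, so (1) holds. In the unit ball, $f$ increases with $t$, and $f\le\delta/2$ for $t\le0$. On the hemisphere $t\ge0$, the value of $f$ at $|v|=\rho$ is

$$b(\rho)=\sqrt{1-\rho^2}-\tfrac12\delta+\delta(\rho-\rho_0)_+^2.$$

This is strictly decreasing in $\rho$, because $\delta<1/2$. So for small $\rho$ the fibre over $b(\rho)$ is a graph over the disc $|v|\le\rho$, with slope $O(\rho)$. Uniformly in $\rho_0$,

$$V(b(\rho))=C_k\rho^k(1+O(\rho^2)),\qquad b(0)-b(\rho)=\tfrac12\rho^2-\delta(\rho-\rho_0)_+^2+O(\rho^4),$$

where $C_k$ is the volume of the unit ball of $\mathbf R^k$.

Suppose that $V^{p/k}$ is concave for every $\rho_0$. Put $\rho=\rho_0\sigma$ and let $\rho_0\to0$. We find that $\sigma^p$ is a concave function of $T(\sigma)=\sigma^2/2-\delta(\sigma-1)_+^2$. Hence $\sigma^{p-1}/T'(\sigma)$ is nonincreasing. Its right derivative at $\sigma=1$ gives $p-1\le1-2\delta$. □

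**b. The radius.** No choice of a positive exponent extends Theorem 1b) to Polyak's whole range.

**Proposition 2.** *Let $f:\mathbf C^2\to\mathbf C\times\mathbf R$ be the real quadratic map*

$$f(z,w)=\bigl(z-\tfrac12\delta z^2+\tfrac12\delta w^2,\ \operatorname{Re}w\bigr),$$

*for which $k=1$. For all $\delta<1/2$ close enough to $1/2$, the function $V$ has a positive strict local minimum along some line. In particular, no positive power of $V$ is concave on $F$.*

**Proof.** We have $\|f''\|=\delta$ and $\nu=1$. Put $D=1/\delta$, $\rho=\sqrt{6/5}$ and $y_1=(D^2-\rho^2)/(2D)$. In the unit ball, the fibre over $(y_1,t)$ is given by

$$w=t+iv,\qquad z=D-U,\qquad U=\sqrt{\rho^2+w^2},\quad\operatorname{Re}U>0.$$

Let $u=\sqrt{\rho^2-v^2}$. Up to terms $O(t^4)$,

$$|U|^2=u^2+t^2\Bigl(1+\frac{2v^2}{u^2}\Bigr),\qquad\operatorname{Re}U=u+\frac{t^2\rho^2}{2u^3}.$$

To the same accuracy, the squared norm of the point and the speed with respect to $v$ are

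$$|z|^2+|w|^2=D^2+\rho^2-2Du+t^2\frac{\rho^2(2u-D)}{u^3},$$

$$\sqrt{1+\frac{|w|^2}{|U|^2}}=\frac\rho u+t^2\frac{\rho(u^2-2v^2)}{2u^5}.$$

For $D$ near $2$ and $t=0$, the fibre corresponds to $|v|\le v_0$, where $u_0=(D^2+\rho^2-1)/(2D)$ and $v_0=\sqrt{\rho^2-u_0^2}>0$. For small $t$, the implicit function theorem gives the endpoints

$$\pm\Bigl(v_0-t^2\frac{\rho^2(2u_0-D)}{2Dv_0u_0^2}+O(t^4)\Bigr).$$

Integrate the speed using $v=\rho\sin\theta$, and put $T=v_0/u_0$. The result is

$$V(y_1,t)=V(y_1,0)+\frac{t^2}{\rho T}\Bigl[T^2-\frac23T^4-(1+T^2)^2\,\frac{2u_0-D}{D}\Bigr]+O(t^4).$$

At $D=2$ we have $u_0=21/20$ and $T^2=13/147$. The bracket then equals $(1911-338/3-1280)/147^2>0$. By continuity it stays positive for $D$ near $2$. □

## 4 Applications

**a. Solution sets of equations.** Under the assumptions of Theorem 1b), the set $\{y:V(y)\ge v\}$ is convex for each $v>0$. Thus the right-hand sides for which $f(x)=y$ has at least a prescribed volume of solutions in the ball form a convex set. If, in addition, $f(a+x)-f(a)$ is odd in $x$, then $V$ is symmetric about $f(a)$. In that case the fibre through the centre has the largest volume.

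**b. Pseudospectrum.** Let $A$ be a real $n\times n$ matrix with distinct eigenvalues, and follow one nonreal eigenvalue $\lambda(\Delta)$ of $A+\Delta$. For real $\Delta$ with the Frobenius norm, this map is $C^{1,1}$ and regular at $0$ [1, proof of Theorem 2]. Theorem 1b) applies with $k=n^2-2$. Hence, for small $\varepsilon$, the volume of

$$\{\Delta:\|\Delta\|_F\le\varepsilon,\ \lambda(\Delta)=\lambda\}$$

is a log-concave function of $\lambda$ on the corresponding component of the pseudospectrum.

**c. Minimal control energy.** Suppose that the endpoint map $u\mapsto x(T)$ of a control system satisfies (1), (2) in $L_2$ at $u=0$, and that $\delta<1/2$. Let $E(y)=d(y)^2$ be the least energy needed to reach $y$. By Theorem 1a), $E^{1/(2-2\delta)}$ is convex on the set reachable with $\|u\|_{L_2}\le\varepsilon$. As $\varepsilon\to0$, the exponent tends to the value $1/2$ valid for linear systems.

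## 5 Conclusions

Convexity of the image of a small ball is accompanied by two sharp inequalities for the fibres. The one for their distance from the centre holds throughout Polyak's range $\delta<1/2$. The one for their volume holds for $\delta\le1/5$, in every finite fibre dimension $k\ge1$. We have not determined the best constant in place of $1/5$; by Proposition 2 it is strictly less than $1/2$.
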